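\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Cm}{\mathsf{C}}
\newcommand{\emp}{\hat{\mu}^n}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Large Deviations of a Lattice Network of Neurons\\ with Bounded State-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

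\begin{document}
\maketitle

\begin{abstract}
We study the process-level Large Deviation Principle (LDP) for a network of neurons on $\Z^d$ with summable Lipschitz interactions. Faugeras and MacLaurin showed that an LDP for additive noise implies an LDP for the network. We allow in addition a martingale noise multiplied by a bounded Lipschitz function of the past activity. If this function is bounded away from zero, and the martingale is Gaussian, independent of the additive noise and has a continuous, strictly positive spectral density, then the LDP holds in every dimension. If the function may vanish, the answer depends on the range of the interactions. When it depends only on the neuron's own past, we find an integral test on the interaction kernel which is necessary and sufficient for the LDP to pass from the noise to every network with that kernel. For the kernel $\exp(-|k|^\beta)$ the condition is that $d\le 2$ and $\beta\ge d/2$. In dimension three the LDP can fail with nearest-neighbour interactions and independent Brownian motions.
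\end{abstract}

\noindent\textbf{MSC:} Primary 60F10; secondary 60H10, 60K35, 92B20.

\noindent\textbf{Keywords:} Large Deviations, process level, lattice, neural network, multiplicative noise, critical dimension.

\section{Introduction}

This paper establishes a process-level Large Deviation Principle (LDP) for lattice networks of neurons in which the intensity of the noise depends on the activity. Such a dependence is typical of biophysical models. For instance, the fluctuations of a synaptic conductance are multiplied by a function of the states of the two neurons, and they disappear when the synapse is silent \cite{BFFT}.

For mean-field models such as
\[
dX^j_t=\Big[f(X^j_t)+\frac1N\sum_{k=1}^N h(X^j_t,X^k_t)\Big]dt+\sigma(X^j_t)\,dB^j_t ,
\]
large deviations with a non-constant $\sigma$ are classical \cite{DG,BDF}. Faugeras and MacLaurin \cite{FM} considered a different kind of network. Their neurons sit on a discrete torus, the interactions are unscaled and dominated by a summable kernel $(\kappa^k)_{k\in\Z^d}$, and the noise may be correlated. Their main theorem says that an LDP for the stationary empirical measure of the noise, together with a tail bound, implies an LDP for that of the network. The noise is additive, which makes the solution a Lipschitz function of the noise.

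We keep their model and add to the equation of neuron $j$ a term $\sigma_t(S^jU)\cdot dM^{n,j}_t$. Here $M^n$ is a spatially correlated martingale, and $\sigma$ is a bounded Lipschitz function of the past of the network as seen from $j$. Assuming an LDP for the noise, we prove the following.
\begin{itemize}
\item The LDP holds for every $d$ and every summable $\kappa$ if $|\sigma|$ is bounded below and $M^n$ is a nondegenerate Gaussian martingale with continuous spectral density, independent of the additive noise.
\item The LDP holds with no nondegeneracy and no Gaussian structure if $\kappa$ passes an integral test. It is enough that $d\le2$ and $\kappa^k\le C\exp(-a|k|^{d/2})$ for some $a>0$.
\item For coefficients $\sigma$ which depend only on the neuron's own past, the test is exact. Every kernel that fails it admits a network, driven by independent Brownian motions, with no LDP.
\end{itemize}
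The case $\sigma=0$ recovers the theorem of \cite{FM}, without its tail bound.

The test comes from the following mechanism. Near a zero of $\sigma$, the noise at one site can raise a perturbation from size $e^{-L}$ to order one in time $\tau$, at an entropy cost of order $L^2/\tau$. That site then lifts a certain number $\NN$ of other sites to size $e^{-L/2}$. Halving $L$ throughout the network therefore costs about $L^2/(\tau\NN)$ per neuron. If the ratios $L/\sqrt{\NN}$ are summable over dyadic $L$, an arbitrarily small perturbation can be made macroscopic in bounded time and at bounded cost per neuron. For short-range interactions $\NN$ is roughly $L^d$, so the critical dimension is two.

The closest work after \cite{FM} that we know of is by MacLaurin \cite{M}, who allows random sparse connections on $\Z^d$, and by Baldasso, Oliveira, Pereira and Reis \cite{BOPR}, who treat gradient diffusions on sparse random graphs. In both the noise is additive. Ebina \cite{E} proves an LDP for spatial averages of one-dimensional stochastic heat and wave equations. We know of no earlier process-level LDP for the networks considered here, nor of an earlier appearance of the threshold. Several of our tools are borrowed. The weighted space comes from \cite{SS,FM}. The function of a running maximum in Lemma~\ref{lem:comp} is of Az\'ema--Yor type \cite{AY}, and the test function in Proposition~\ref{prop:thin} is modelled on Osgood's uniqueness argument. Proposition~\ref{prop:ell} uses the Bou\'e--Dupuis formula \cite{BD} and a splitting in the spirit of \cite{KP}.

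The paper is organised as follows. Section~\ref{sec:model} describes the model and states the results and assumptions, and Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:noise} verifies the assumption on the noise for Gaussian martingales. Section~\ref{sec:app} treats a Fitzhugh--Nagumo network with noisy synapses.

\section{Description of the Model and Preliminary Definitions}\label{sec:model}

We first fix the notation. The main result is Theorem~\ref{thm:main}, and its assumptions are collected in Section~\ref{sec:ass}.

\subsection{Preliminaries}

Let $V_n=\{-n,\dots,n\}^d$ and $N=|V_n|$. A \emph{kernel} is a nonnegative summable family $\rho=(\rho^k)_{k\in\Z^d}$, and $\rho_*$ denotes its sum. We fix a kernel $\kappa$ with $\kappa^{-k}=\kappa^k$, which will bound the interactions. An \emph{admissible weight} is a strictly positive kernel $\lambda$ such that
\[
\lambda_*=1,\qquad \lambda*\kappa\le C_\lambda\lambda \ \text{ for some constant }C_\lambda,\qquad \sup_j\lambda^{j+k}/\lambda^j<\infty\ \text{ for every }k.
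\]
If $\kappa'\ge\kappa$ is a strictly positive kernel, then a multiple of $\sum_{l\ge0}(2\kappa'_*)^{-l}(\kappa')^{*l}$ is admissible. This is the weight used in \cite{FM}. We fix any admissible weight $\lambda$.

Let $\T=\mathcal C([0,T],\R)$ and $\norm{x}_t=\sup_{s\le t}|x_s|$. Let $\T_\lambda$ be the separable Banach space of those $x\in\T^{\Z^d}$ with $\norm{x}_{T,\lambda}<\infty$, where
\[
\norm{x}_{t,\lambda}^2=\sum_{j\in\Z^d}\lambda^j\norm{x^j}_t^2 .
\]
The shifts $(S^jx)^k=x^{j+k}$ are bounded operators on $\T_\lambda$. Spaces $\Pm(\cdot)$ of probability measures carry the L\'evy--Prokhorov metric $\dd$, and $\mu(f)=\int f\,d\mu$. A family indexed by $V_n$ is always identified with its periodic extension to $\Z^d$. Its empirical measure is
\[
\emp(x)=\frac1N\sum_{j\in V_n}\delta_{S^jx}.
\]

For a kernel $\rho\ne0$ and $r>0$, define
\[
\NN_\rho(r)=\sum_{k\in\Z^d}\min\Big(1,\frac{\rho^k}{r}\Big).
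\]
This is a smoothed count of the sites at which $\rho$ exceeds $r$. We call $\rho$ \emph{thin} if
\begin{equation}\label{eq:thin}
\int_0^1\frac{dr}{r\sqrt{\NN_\rho(r)}}=\int_0^\infty\frac{dL}{\sqrt{\NN_\rho(e^{-L})}}=\infty .
\end{equation}
Positive multiples of a thin kernel are thin. Finally, for $s\geq 0$ we put
\[
p_s=\sum_{l\ge0}\frac{s^l}{l!}\,\kappa^{*l},\qquad\text{so that } p_s^0\ge1 \text{ and } (p_s)_*=e^{s\kappa_*}.
\]

\subsection{The Model and the Main Results}

The activity $U^n=(U^j)_{j\in V_n}$ solves
\begin{equation}\label{eq:model}
U^j_t=W^{n,j}_t+\int_0^t\Big(\mathfrak b_s(U^j)+\sum_{k\in V_n}\Lambda^k_s(U^j,U^{j+k})\Big)ds+\int_0^t\sigma_s(S^jU)\cdot dM^{n,j}_s .
\end{equation}
The additive input $W^n$ includes the initial condition. Each $M^{n,j}$ is a martingale with values in $\R^q$, for a fixed number $q$ of noise sources per neuron. We call $\sigma$ \emph{local} if $\sigma_t(x)$ depends on $x$ only through $x^0$. Let $\Pi^n$ be the law of $\emp(U^n)$.

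The rate function is expressed through that of the noise, denoted by $\J$, and through maps $\Phi_m:\T_\lambda^{1+q}\to\T_\lambda$. The map $\Phi_m$ sends the noise to the solution of the infinite network in which $\sigma$ is updated only at the times $iT/m$. It is constructed in Section~\ref{sec:maps}. We write $\Theta_m(\nu)=\nu\circ\Phi_m^{-1}$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:noise}--\ref{a:sigma} hold, together with one of the following.
\begin{enumerate}
\item[(a)] $\sigma$ is constant.
\item[(b)] $\inf_{t,x}|\sigma_t(x)|>0$, and $M^n$ is a nondegenerate Gaussian martingale with continuous spectral density, independent of $W^n$.
\item[(c)] $\sigma$ is local and $p_1$ is thin.
\item[(d)] Some admissible weight, not necessarily $\lambda$, is thin.
\end{enumerate}
Then $(\Pi^n)$ satisfies an LDP on $\Pm(\T_\lambda)$ with a good rate function $I$. In other words, $I$ has compact level sets, and for $A$ closed and $O$ open,
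\[
\limsup_{n\to\infty}\frac1N\log\Pi^n(A)\le-\inf_AI,\qquad \liminf_{n\to\infty}\frac1N\log\Pi^n(O)\ge-\inf_OI .
\]
The rate function is
\begin{equation}\label{eq:rate}
I(\mu)=\sup_{\delta>0}\liminf_{m\to\infty}\ \inf\{\J(\nu):\dd(\Theta_m(\nu),\mu)<\delta\}.
\end{equation}
In cases (a), (c) and (d), the limit $\Theta(\nu)=\lim_m\Theta_m(\nu)$ exists whenever $\J(\nu)<\infty$, and
\begin{equation}\label{eq:rate2}
I(\mu)=\inf\{\J(\nu):\J(\nu)<\infty,\ \Theta(\nu)=\mu\}.
\end{equation}
\end{theorem}

The condition on the kernel in (c) cannot be weakened.

\begin{theorem}\label{thm:fail}
Suppose that $p_1$ is not thin. Let $(B^j)$ be independent Brownian motions and let $\varsigma(x)=\max(-1,\min(x,1))$. There is a summable sequence $\epsilon_n\ge0$ for which the network
\begin{equation}\label{eq:counter}
dU^j_t=\Big(\epsilon_n+\sum_{k\in V_n}\kappa^kU^{j+k}_t\Big)dt+\varsigma(U^j_t)\,dB^j_t,\qquad U^j_0=0,
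\end{equation}
satisfies Assumptions \ref{a:noise}--\ref{a:sigma} with $W^n=0$ and $\sigma$ local, while $(\Pi^n)$ satisfies no LDP at speed $N$.
\end{theorem}

\begin{corollary}\label{cor}
Consider the class of networks satisfying Assumptions \ref{a:noise}--\ref{a:sigma} with a given $\kappa$.
\begin{enumerate}
\item[(i)] The LDP holds for all members with local $\sigma$ if and only if $p_1$ is thin.
\item[(ii)] If $d\le2$ and $\kappa^k\le C\exp(-a|k|^{d/2})$ for some $a>0$, the LDP holds for all members.
\item[(iii)] If $\kappa^k=\exp(-|k|^\beta)$ with $\beta>0$, the LDP holds for all members if and only if $d\le2$ and $\beta\ge d/2$. If $\kappa^k=\mathbf 1_{\{|k|=1\}}$, it holds for all members if and only if $d\le2$.
\end{enumerate}
\end{corollary}

\begin{remark}
Case (a) with $\sigma=0$ and $M^n=0$ contains \cite[Theorem 1]{FM}. It shows that the exponential tightness of $N^{-1}\sum_j\norm{W^{n,j}}_T$, which is assumed there, is not needed. Case (b) with $\sigma=(1,\sigma')$ allows a degenerate coefficient $\sigma'$ in the presence of additive Gaussian noise.
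\end{remark}

\begin{remark}
Theorem~\ref{thm:fail} does not say that every degenerate network fails to satisfy an LDP when $p_1$ is not thin. For non-local degenerate $\sigma$, we do not decide the case in which $p_1$ is thin but no admissible weight is. Unbounded coefficients $\sigma$ are not treated.
\end{remark}

\subsection{Assumptions}\label{sec:ass}

For each $n$ we work on a filtered probability space satisfying the usual conditions. The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line.

\begin{assumption}\label{a:noise}
$W^n$ is continuous and adapted. $M^n$ is a continuous martingale in $(\R^q)^{V_n}$ with $M^n_0=0$, and its matrix of quadratic covariations is $\int_0^tQ^n_s\,ds$, where $Q^n_s\le C\,\mathrm{Id}$ as quadratic forms. The measures $\emp(W^n,M^n)$ satisfy an LDP on $\Pm(\T_\lambda^{1+q})$ with a good rate function $\J$.
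\end{assumption}

\begin{assumption}\label{a:b}
$\mathfrak b:[0,T]\times\T\to\R$ is continuous and bounded on bounded sets, $\mathfrak b_t(x)$ depends only on $x|_{[0,t]}$, and
\[
\operatorname{sgn}(x_t-z_t)\big(\mathfrak b_t(x)-\mathfrak b_t(z)\big)\le C\norm{x-z}_t .
\]
\end{assumption}

\begin{assumption}\label{a:L}
Each $\Lambda^k:[0,T]\times\T^2\to\R$ is continuous, $\sum_k\sup_t|\Lambda^k_t(0,0)|<\infty$, and
\[
|\Lambda^k_t(x,y)-\Lambda^k_t(x',y')|\le\kappa^k\big(\norm{x-x'}_t+\norm{y-y'}_t\big).
\]
\end{assumption}

\begin{assumption}\label{a:sigma}
$\sigma:[0,T]\times\T_\lambda\to\R^q$ is bounded and continuous, and
\[
|\sigma_t(x)-\sigma_t(z)|\le C\sum_k\eta^k\norm{x^k-z^k}_t ,
\]
where $\eta=\mathbf 1_{\{0\}}$ if $\sigma$ is local, and $\eta=\mathbf 1_{\{0\}}+\kappa$ otherwise.
\end{assumption}

It remains to explain the terms used in (b). Let $\phi$ be an even function on $(\R/2\pi\Z)^d$ with values in the real symmetric $q\times q$ matrices. Let $\mathrm{Op}_n(\phi)$ be the operator on $(\R^q)^{V_n}$ that multiplies the discrete Fourier coefficient of frequency $\theta=2\pi k/(2n+1)$ by $\phi(\theta)$. Its Euclidean operator norm is at most $\sup_\theta\norm{\phi(\theta)}$. We call $M^n$ a \emph{Gaussian martingale with continuous spectral density} $\tilde c^{\,2}$ if
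\begin{equation}\label{eq:gauss}
M^n_t=\int_0^t\Cm^n_s\,dB^n_s,\qquad \sup_{t\le T}\norm{\Cm^n_t-\mathrm{Op}_n(\tilde c(t,\cdot))}\to0 .
\end{equation}
Here $B^n$ is a standard Brownian motion in $(\R^q)^{V_n}$, the matrices $\Cm^n_t$ are deterministic, bounded and measurable in $t$, and $\tilde c(t,\theta)$ is jointly continuous. It is \emph{nondegenerate} if every $\tilde c(t,\theta)$ is invertible. Independence from $W^n$ means that $B^n$ is independent of $W^n$. The correlated noise of \cite[Section 4]{FM} has the form \eqref{eq:gauss}. For such an $M^n$ independent of $W^n$, Theorem~\ref{thm:noise} below reduces Assumption~\ref{a:noise} to an LDP for $\emp(W^n)$ alone.

Given $\gamma>0$, approximate $\tilde c$ uniformly by a step function of $t$ whose values are even trigonometric polynomials. This gives operators $\Cm^{n,\gamma}_t$ such that
\begin{equation}\label{eq:approx}
\sup_{t\le T}\norm{\Cm^n_t-\Cm^{n,\gamma}_t}\le\gamma\quad\text{for all large }n.
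\end{equation}
They are convolutions with finitely supported sequences that do not depend on $n$. Their norms on $\ell^1$ and $\ell^\infty$ are therefore bounded by a constant $c_\gamma\ge1$.

\section{Proofs}\label{sec:proofs}

We first prove the LDP when $\sigma$ is updated at finitely many times, and then refine the time grid. Under (c) or (d) the approximation turns out to be exponentially good. Under (b) we compare Laplace functionals instead.

Besides the contraction principle, we use the following facts from \cite{DZ} about random elements $\mu^n$ of a Polish space.
\begin{enumerate}
\item[(F1)] An LDP with a good rate function implies exponential tightness. A weak LDP and exponential tightness imply an LDP with a good rate function. (Exercise 4.1.10 and Lemma 1.2.18.)
\item[(F2)] Suppose that $(\mu^{n,m})_n$ satisfies an LDP with rate function $I_m$, and that for every $\delta>0$ we have $\lim_m\limsup_nN^{-1}\log\PP(\dd(\mu^{n,m},\mu^n)>\delta)=-\infty$. Then $(\mu^n)$ satisfies a weak LDP with rate function $\mu\mapsto\sup_\delta\liminf_m\inf_{\dd(\cdot,\mu)<\delta}I_m$. (Theorem 4.2.16.)
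\item[(F3)] Under an LDP with good rate function $I$, the limit $\ell(G)=-\lim_nN^{-1}\log\E e^{-NG(\mu^n)}$ exists and equals $\inf(G+I)$ for every bounded continuous $G$. Conversely, if $(\mu^n)$ is exponentially tight and all these limits exist, then the LDP holds with the good rate function $\sup_G\{\ell(G)-G(\cdot)\}$. It suffices that the limits exist for $-G$ in a class which contains the constants, is closed under finite minima, and realises any two values at any two distinct points. (Theorems 4.3.1, 4.4.2 and 4.4.10.)
\end{enumerate}

\subsection{The Solution Maps}\label{sec:maps}

We allow $n=\infty$, with $V_\infty=\Z^d$, and regard $\{1,2,\dots,\infty\}$ as a compact space. The next lemma is a variant of \cite[Lemmas 6 and 9]{FM}, and the sign argument in its proof is taken from there.

\begin{lemma}\label{lem:Psi}
For $n\le\infty$ and $w\in\T_\lambda$, there is a unique $X=\Psi^n(w)\in\T_\lambda$ such that
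\[
X^j_t=w^j_t+\int_0^t\Big(\mathfrak b_s(X^j)+\sum_{k\in V_n}\Lambda^k_s(X^j,X^{j+k})\Big)ds,\qquad j\in\Z^d .
\]
The map $\Psi^n$ commutes with the shifts, $\norm{\Psi^n(w)-\Psi^n(v)}_{t,\lambda}\le C\norm{w-v}_{t,\lambda}$ for all $t\le T$, and $(n,w)\mapsto\Psi^n(w)$ is continuous.
\end{lemma}

\begin{proof}
Consider first the scalar equation $x=w+\int_0^\cdot\mathfrak b_s(x)ds$, and let $x,z$ be solutions with inputs $w,v$. If $x_t\ne z_t$, we integrate from the last zero of $x-z$ before $t$, or from $0$ if there is none. The sign of $x-z$ is constant on this interval, so Assumption~\ref{a:b} gives
\[
|x_t-z_t|\le2\norm{w-v}_t+C\int_0^t\norm{x-z}_s\,ds .
\]
By Gronwall's inequality, $\norm{x-z}_t\le C\norm{w-v}_t$. The same argument with $z=0$ bounds the solutions of $x=w+\vartheta\int_0^\cdot\mathfrak b_s(x)ds$ uniformly in $\vartheta\in[0,1]$. The map $y\mapsto\int_0^\cdot\mathfrak b_s(w+y)ds$ is continuous and compact on $\T$. Schaefer's fixed point theorem therefore gives a solution $x=\Gamma(w)$.

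Put $\mathcal I^n_s(X)^j=\sum_{k\in V_n}\Lambda^k_s(X^j,X^{j+k})$. For $u\ge0$, the Cauchy--Schwarz inequality gives
\[
\sum_j\lambda^j\Big(\sum_k\kappa^ku^{j+k}\Big)^2\le\kappa_*C_\lambda\sum_j\lambda^j(u^j)^2 .
\]
Hence $\mathcal A_w(X)^j=\Gamma\big(w^j+\int_0^\cdot\mathcal I^n_s(X)^jds\big)$ defines a map of $\T_\lambda$ into itself, and
\[
\norm{\mathcal A_w(X)-\mathcal A_v(Z)}_{t,\lambda}\le C\norm{w-v}_{t,\lambda}+C\int_0^t\norm{X-Z}_{s,\lambda}\,ds .
\]
Picard iteration gives a unique fixed point, and Gronwall's inequality gives the Lipschitz bound. Uniqueness implies that $\Psi^n$ commutes with the shifts. Finally, $X=\Psi^\infty(w)$ equals $\Psi^n(w+v_n)$ with $v_n=\int_0^\cdot(\mathcal I^\infty_s-\mathcal I^n_s)(X)ds$. By dominated convergence $v_n\to0$ in $\T_\lambda$, which proves continuity at $n=\infty$.
\end{proof}

Let $t_i=iT/m$, let $\sigma^m_t=\sigma_{t_i}$ for $t\in[t_i,t_{i+1})$, and let $\sigma^\infty=\sigma$. For $m\le\infty$, equation \eqref{eq:model} with $\sigma^m$ in place of $\sigma$ is equivalent to
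\begin{equation}\label{eq:Z}
U=\Psi^n(W^n+Z),\qquad Z^j=\int_0^\cdot\sigma^m_s\big(S^j\Psi^n(W^n+Z)\big)\cdot dM^{n,j}_s .
\end{equation}
This is a finite-dimensional equation for $Z$ whose coefficients are bounded and Lipschitz for the running supremum norm. By Picard iteration it has a unique strong solution, for any continuous adapted input. We denote the resulting process $U$ by $U^{n,m}$, so that $U^{n,\infty}=U^n$.

For $m<\infty$ and $(w,y)\in\T_\lambda\times\T_\lambda^q$, put $z_{(0)}=0$ and
\[
z^j_{(i+1)}=z^j_{(i)}+\sigma_{t_i}\big(S^j\Psi^n(w+z_{(i)})\big)\cdot\big(y^j_{\cdot\wedge t_{i+1}}-y^j_{\cdot\wedge t_i}\big).
\]
Define $\Phi^n_m(w,y)=\Psi^n(w+z_{(m)})$ and $\Phi_m=\Phi^\infty_m$. Then $U^{n,m}=\Phi^n_m(W^n,M^n)$. We write $\hat\nu^n=\emp(W^n,M^n)$.

\begin{lemma}\label{lem:euler}
For $m<\infty$ and $\delta>0$,
\begin{equation}\label{eq:equiv}
\lim_{n\to\infty}\frac1N\log\PP\big(\dd(\emp(U^{n,m}),\Theta_m(\hat\nu^n))>\delta\big)=-\infty .
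\end{equation}
The map $\Theta_m$ is continuous, and $\emp(U^{n,m})$ satisfies an LDP with the good rate function $I_m(\mu)=\inf\{\J(\nu):\Theta_m(\nu)=\mu\}$.
\end{lemma}

\begin{proof}
Since $\sigma$ is bounded and continuous, induction and dominated convergence show that $z_{(i)}\in\T_\lambda$ is a continuous function of $(n,w,y)$. So is $\Phi^n_m(w,y)$. Thus $\Phi^n_m\to\Phi_m$ uniformly on compact sets. By Prokhorov's theorem, $\nu\circ(\Phi^n_m)^{-1}\to\Theta_m(\nu)$ uniformly on compact sets of measures. As $\Phi^n_m$ commutes with the shifts, $\emp(U^{n,m})=\hat\nu^n\circ(\Phi^n_m)^{-1}$. The exponential tightness of $\hat\nu^n$ now gives \eqref{eq:equiv}. The LDP follows from the contraction principle and this exponential equivalence.
\end{proof}

\subsection{Exponential Tightness}

Write $[z]=\sup_{s<t}|z_t-z_s|/(t-s)^{1/3}$.

\begin{lemma}\label{lem:holder}
Let $(Z^j)_{j\in V_n}$ be a continuous martingale in $\R^{V_n}$ whose covariation matrix has density at most $\gamma^2\,\mathrm{Id}$. Then $\E\exp\big(c\gamma^{-2}\sum_j[Z^j]^2\big)\le e^{CN}$, where $c$ and $C$ depend only on $T$.
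\end{lemma}

\begin{proof}
We may take $\gamma=1$. Choose times $s_j<t_j$ and put $Y^j=(Z^j_{t_j}-Z^j_{s_j})/\sqrt{t_j-s_j}$. For $u\in\R^{V_n}$, the variable $u\cdot Y$ is the terminal value of a martingale with bracket at most $|u|^2$. Hence $\E e^{u\cdot Y}\le e^{|u|^2/2}$. Integrating over $u$ with law $\mathrm N(0,\frac12\mathrm{Id})$ gives $\E e^{|Y|^2/4}\le2^{N/2}$. By Fubini's theorem, the variables
\[
\Upsilon^j=T^{-2}\int_0^T\!\!\int_0^T\exp\Big(\frac{|Z^j_t-Z^j_s|^2}{4|t-s|}\Big)ds\,dt\ \ge1
\]
satisfy $\E\prod_j\Upsilon^j\le2^{N/2}$. The Garsia--Rodemich--Rumsey inequality \cite{GRR}, for the functions $e^{u^2/4}-1$ and $\sqrt u$, states that
\[
|Z^j_t-Z^j_s|\le8\int_0^{|t-s|}\sqrt{\log(1+4T^2\Upsilon^j/u^2)}\ \frac{du}{\sqrt u}.
\]
Therefore $[Z^j]^2\le C(1+\log\Upsilon^j)$, and the lemma follows.
\end{proof}

Define
\[
\Delta_n(X,Y)=\frac1N\sum_{j\in V_n}1\wedge\norm{X^j-Y^j}_T,\qquad \omega_m(x)=\int_0^T|\sigma^m_t(x)-\sigma_t(x)|\,dt .
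\]

\begin{lemma}\label{lem:compact}
Let $\K\subset\Pm(\T_\lambda)$ be compact and let $R,\delta>0$.
\begin{enumerate}
\item[(i)] There is a compact set that contains $\emp(z)$ and $\emp(\Psi^n(w+z))$ for all $n$ and all $w,z\in\T^{V_n}$ with $\emp(w)\in\K$, $z_0=0$ and $\sum_{j\in V_n}[z^j]^2\le RN$.
\item[(ii)] There is $\delta'>0$ such that, for all $n$, if $\emp(X),\emp(Y)\in\K$ and $\Delta_n(X,Y)\le\delta'$, then $\dd(\emp(X),\emp(Y))\le\delta$.
\item[(iii)] $\sup_{\mu\in\K}\mu(\omega_m)\to0$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $\varpi^k\ge1$, tending to infinity as $|k|\to\infty$, with $\sum_k\lambda^k\varpi^k<\infty$. The set
\[
H_A=\Big\{z:z_0=0,\ \sum_k\lambda^k\varpi^k[z^k]^2\le A\Big\}
\]
is compact in $\T_\lambda$. Indeed it is closed, its coordinates are equicontinuous, and its tails are uniformly small. By Markov's inequality, $\emp(z)(H_A^c)\le CR/A$. Given $\epsilon>0$, let $H$ be a compact set with $\mu(H^c)\le\epsilon$ for all $\mu\in\K$. By Lemma~\ref{lem:Psi}, the set $\bigcup_{n\le\infty}\Psi^n(H+H_A)$ is compact. Its mass under $\emp(\Psi^n(w+z))$ is at least $1-\epsilon-CR/A$. Prokhorov's theorem gives the claim.

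(ii) Otherwise there is a sequence of pairs with $\Delta_n\to0$ whose empirical measures converge to two different limits. For a bounded Lipschitz function $f$ of finitely many coordinates, $|\emp(X)(f)-\emp(Y)(f)|\le C_f\Delta_n(X,Y)$. Such functions determine a measure on $\T_\lambda$, so the two limits agree, a contradiction.

(iii) The functions $\omega_m$ are uniformly bounded, and they tend to zero uniformly on compact subsets of $\T_\lambda$.
\end{proof}

We apply Lemma~\ref{lem:holder} to the martingale in \eqref{eq:Z}, and combine it with Lemma~\ref{lem:compact}(i) and the exponential tightness of $\emp(W^n)$. For every $a>0$ this gives a compact set $\K_a$ such that
\begin{equation}\label{eq:tight}
\limsup_{n\to\infty}\frac1N\log\PP\big(\emp(U^{n,m})\notin\K_a\big)\le-a\qquad\text{for all }m\le\infty .
\end{equation}

\subsection{Comparison of Two Solutions}

Let $g(x)=\sqrt{1+x^2}-1$. This function is even and convex, and it satisfies
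\begin{equation}\label{eq:g}
|g'|\le1,\qquad g''\le1,\qquad (g')^2\le2g,\qquad 1\wedge x^2\le3g(x),\qquad |g'(x)y|\le2g(x)+2g(y).
\end{equation}
The last inequality follows from $xg'(x)\le2g(x)$. Write $F^j_t(X)=\mathfrak b_t(X^j)+\mathcal I^n_t(X)^j$ for the drift. Since the coefficients depend on the past, we need a semimartingale that controls the running maximum of the difference of two solutions.

\begin{lemma}\label{lem:comp}
Let $X,Y$ be continuous adapted processes indexed by $V_n$ such that $D=X-Y$ satisfies $D_0=0$ and
\[
dD^j=\big(F^j_t(X)-F^j_t(Y)+e^j_t\big)dt+\chi^j_t\cdot dM^{n,j},\qquad \chi^j_t=\sigma_t(S^jX)-\sigma_t(S^jY)+\zeta^j_t ,
\]
where $|\zeta^j_t|\le4\sup|\sigma|$. For every $\epsilon>0$ there are processes $\psi^j_t\ge\epsilon+g(\norm{D^j}_t)$ with $\psi^j_0=2\epsilon$ and $d\psi^j=\alpha^jdt+\xi^j\cdot dM^{n,j}$, such that
\begin{equation}\label{eq:psi}
\alpha^j\le K\big(\psi^j+(\kappa*\psi)^j+|e^j|+|\zeta^j|\big),\qquad |\xi^j|\le K\big(1\wedge(\eta*\psi)^j+|\zeta^j|\big).
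\end{equation}
The constant $K$ depends only on the constants in the assumptions. Moreover,
\begin{equation}\label{eq:mean}
\E\Big[\Delta_n(X,Y)^2+\frac1N\sum_{j\in V_n}\int_0^T|\chi^j_t|^2dt\Big]\le\frac CN\,\E\sum_{j\in V_n}\int_0^T\big(|e^j_t|+|\zeta^j_t|\big)dt .
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$. Let $y_t=\epsilon+g(D^j_t)$, let $\bar y_t=\max_{s\le t}y_s=\epsilon+g(\norm{D^j}_t)$, and put $\psi^j=\bar y+y^2/\bar y$. In It\^o's formula the coefficient of $d\bar y$ is $1-y^2/\bar y^2$, which vanishes on the support of $d\bar y$. Hence
\[
d\psi^j=\frac{2y}{\bar y}\,g'(D^j)\,dD^j+\frac{y\,g''(D^j)+g'(D^j)^2}{\bar y}\,d\langle D^j\rangle .
\]
By \eqref{eq:g}, the last term is at most $C|\chi^j|^2dt$. Since $g'(D^j)$ has the sign of $D^j$, Assumptions \ref{a:b} and \ref{a:L} give
\[
g'(D^j_t)\big(F^j_t(X)-F^j_t(Y)\big)\le C|g'(D^j_t)|\Big(\norm{D^j}_t+\sum_k\kappa^k\norm{D^{j+k}}_t\Big)\le C\big(\psi^j+(\kappa*\psi)^j\big).
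\]
Let $x=\eta_*^{-1}\sum_k\eta^k\norm{D^{j+k}}_t$. By Assumption~\ref{a:sigma} and Jensen's inequality,
\[
|\sigma_t(S^jX)-\sigma_t(S^jY)|^2\le C(1\wedge x^2)\le Cg(x)\le C(\eta*\psi)^j .
\]
Thus $|\chi^j|^2\le C((\eta*\psi)^j+|\zeta^j|)$, and the bound on $\alpha^j$ follows. Next, $|\xi^j|\le2|g'(D^j)||\chi^j|$ and $g'(D^j)^2\le1\wedge2\psi^j$. As $\sigma$ is bounded and $\psi\le\eta*\psi$, this gives the bound on $\xi^j$.

The process $e^{-K(1+\kappa_*)t}\sum_j\psi^j_t$ has drift at most $K\sum_j(|e^j|+|\zeta^j|)$, and its martingale part has bounded integrands. Hence
\[
\sup_{t\le T}\E\sum_j\psi^j_t\le C\Big(\epsilon N+\E\sum_j\int_0^T(|e^j_t|+|\zeta^j_t|)dt\Big).
\]
We have $\Delta_n(X,Y)^2\le3N^{-1}\sum_j\psi^j_T$. Using the bound on $|\chi^j|^2$ and letting $\epsilon\to0$, we obtain \eqref{eq:mean}.
\end{proof}

\subsection{Thin Kernels}

We first show that the time $1$ in $p_1$ plays no special role.

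\begin{lemma}\label{lem:time}
For $s,L>0$, we have $\NN_{p_s}(e^{-L})\le2\,\NN_{p_{1/L}}\big(e^{-(2+s^2\kappa_*)L}\big)$. If $p_1$ is thin, then so is every $p_s$.
\end{lemma}

\begin{proof}
Let $a=e^{(1+s^2\kappa_*)L}$. Since $s^l\le aL^{-l}+a^{-1}(s^2L)^l$ for all $l$,
\[
e^Lp_s\le e^{(2+s^2\kappa_*)L}p_{1/L}+e^{-s^2\kappa_*L}p_{s^2L}.
\]
The last kernel has sum $1$, and $\NN_{p_{1/L}}(r)\ge1$ for $r\le1$. This proves the inequality. The second claim follows because $p_{1/L}\le p_1$ for $L\ge1$.
\end{proof}

The next proposition is the main estimate. We construct a functional of the difference of two solutions which must travel a long distance before they separate, but whose quadratic variation remains of order $N$.

\begin{proposition}\label{prop:thin}
Under (c) or (d), for every $\delta\in(0,1)$,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\frac1N\log\PP\big(\Delta_n(U^n,U^{n,m})>\delta\big)=-\infty .
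\]
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:comp} with $X=U^n$, $Y=U^{n,m}$, $e=0$ and $\zeta^j_t=(\sigma_t-\sigma^m_t)(S^jY)$. Put
\[
\mathcal E=\frac1N\sum_{j\in V_n}\int_0^T|\zeta^j_t|\,dt=\emp(Y)(\omega_m).
\]
Constants written $C_\epsilon$ may depend on $\epsilon$. No constant depends on $n$ or $m$.

\emph{Step 1: smoothing in space.} Under (c), let $\rho_t=e^{K(T-t)}p_{K(T-t)}$. Under (d), let $\rho_t=e^{K(1+C_{\lambda'})(T-t)}\lambda'/(\lambda')^0$, where $\lambda'$ is a thin admissible weight. In both cases $\rho_0$ is thin, and for some $C_1\ge1$,
\begin{equation}\label{eq:rho}
\partial_t\rho_t+K(\rho_t+\rho_t*\kappa)\le0,\qquad \rho_t*\eta\le C_1\rho_t,\qquad \rho_t\le\rho_0,\qquad \rho^0_t\ge1 .
\end{equation}
Write $\NN=\NN_{\rho_0}$ and $\bar\rho=(\rho_0)_*$. For $i,j\in V_n$, let $\mathsf R_t(j,i)$ be the sum of $\rho^k_t$ over all $k$ with $j+k\equiv i$ modulo $2n+1$. The row and column sums of $\mathsf R_t$ are at most $\bar\rho$. Define
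\[
A^j_t=\sum_{k\in\Z^d}\rho^k_t\psi^{j+k}_t=\sum_{i\in V_n}\mathsf R_t(j,i)\psi^i_t\ \ge\psi^j_t\ge\epsilon .
\]
By \eqref{eq:psi} and \eqref{eq:rho}, the drift of $A^j$ is at most $K\sum_i\mathsf R_t(j,i)|\zeta^i_t|$. Let
\[
\varphi(x)=\int_\epsilon^x\frac{dr}{r\sqrt{\NN(r)}} .
\]
Since $r^2\NN(r)=r\sum_k\min(r,\rho^k_0)$ is continuous and increasing, $\varphi$ is concave and continuously differentiable. The It\^o--Tanaka formula therefore gives
\begin{equation}\label{eq:ito}
\sum_j\varphi(A^j_T)\le N\varphi(2\epsilon\bar\rho)+C_\epsilon N\mathcal E+\mathcal M_T ,
\end{equation}
where
\[
\mathcal M=\sum_i\int_0^\cdot H^i_t\cdot dM^{n,i}_t,\qquad H^i_t=\xi^i_t\sum_j\varphi'(A^j_t)\mathsf R_t(j,i).
\]

\emph{Step 2: the quadratic variation.} Fix $t$ and put
\[
\pi_{ji}=\frac{\mathsf R_t(j,i)\,\big(1\wedge(\eta*\psi)^i\big)}{C_1A^j}.
\]
The second inequality in \eqref{eq:rho} gives $\sum_i\pi_{ji}\le1$ for every $j$. Hence also $\pi_{ji}\le\min(1,\mathsf R_0(j,i)/A^j)$. Since $x\mapsto\min(1,x)$ is subadditive, for every $i$ and $r>0$,
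\[
\sum_{j:\,A^j\ge r}\pi_{ji}\le\sum_j\min\big(1,\mathsf R_0(j,i)/r\big)\le\NN(r).
\]
List the sites as $j_1,j_2,\dots$ in decreasing order of $A^j$. Fix $i$, and let $s_l=\pi_{j_1i}+\dots+\pi_{j_li}$, with $s_0=0$. The last display shows that $s_l\le\NN(A^{j_l})$. Omitting the terms with $s_l=0$, we obtain
\[
\sum_j\frac{\pi_{ji}}{\sqrt{\NN(A^j)}}\le\sum_l\frac{s_l-s_{l-1}}{\sqrt{s_l}}\le2\Big(\sum_j\pi_{ji}\Big)^{1/2}.
\]
By \eqref{eq:psi}, it follows that $|H^i|\le2KC_1(\sum_j\pi_{ji})^{1/2}+C_\epsilon|\zeta^i|$. As $\sum_{i,j}\pi_{ji}\le N$ and $\zeta$ is bounded, Assumption~\ref{a:noise} gives
\begin{equation}\label{eq:qv}
\langle\mathcal M\rangle_T\le C_2N+C_\epsilon N\mathcal E,
\end{equation}
where $C_2$ does not depend on $\epsilon$.

\emph{Step 3: conclusion.} Take $\epsilon<g(\delta/2)$ with $2\epsilon\bar\rho\le1$. Since $\NN\ge1$ on $(0,1]$, we have $\varphi(2\epsilon\bar\rho)\le\log(2\bar\rho)$. If $\Delta_n(X,Y)>\delta$, then at least $\delta N/2$ sites have $\norm{D^j}_T>\delta/2$, and so $A^j_T\ge g(\delta/2)$. At all the other sites $\varphi(A^j_T)\ge0$. If also $C_\epsilon\mathcal E\le1$, then \eqref{eq:ito} and \eqref{eq:qv} give $\mathcal M_T\ge Nx_\epsilon$ and $\langle\mathcal M\rangle_T\le(C_2+1)N$, where
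\[
x_\epsilon=\frac\delta2\int_\epsilon^{g(\delta/2)}\frac{dr}{r\sqrt{\NN(r)}}-\log(2\bar\rho)-1 .
\]
Because $\rho_0$ is thin, $x_\epsilon\to\infty$ as $\epsilon\to0$. For small $\epsilon$, the exponential martingale inequality yields
\[
\PP\big(\Delta_n(X,Y)>\delta\big)\le\exp\Big(-\frac{Nx_\epsilon^2}{2(C_2+1)}\Big)+\PP(C_\epsilon\mathcal E>1).
\]
Fix $a>0$. By Lemma~\ref{lem:compact}(iii), for large $m$ the last event implies that $\emp(Y)\notin\K_a$. In view of \eqref{eq:tight}, the proposition follows on letting $n\to\infty$, then $m\to\infty$, and finally $a\to\infty$ and $\epsilon\to0$.
\end{proof}

\subsection{Nondegenerate Noise}

In this subsection we assume (b). Fix a bounded continuous function $G$ on $\Pm(\T_\lambda)$. Let $U^{n,m}[w]$ be the solution with a deterministic input $w\in\T^{V_n}$ in place of $W^n$, and put
\[
\mathcal L^n_m(w)=-\frac1N\log\E\exp\big(-NG(\emp(U^{n,m}[w]))\big).
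\]
For a process $h$ indexed by $V_n$, write $\tn{h}_r^r=N^{-1}\E\sum_j\int_0^T|h^j_t|^rdt$.

The formula of Bou\'e and Dupuis \cite{BD} states that, for bounded measurable $f$,
\[
-\log\E e^{-f(B^n)}=\inf_h\E\Big[\frac12\int_0^T|h_t|^2dt+f\Big(B^n+\int_0^\cdot h_t\,dt\Big)\Big].
\]
The infimum is over processes that are progressively measurable for the augmented filtration of $B^n$. By stopping, we may restrict it to those for which $\int_0^T|h_t|^2dt$ is a bounded random variable. Girsanov's theorem and strong uniqueness then give
\begin{equation}\label{eq:BD}
\mathcal L^n_m(w)=\inf_h\Big\{\tfrac12\tn{h}_2^2+\E\,G\big(\emp(X^{m,h})\big)\Big\},
\end{equation}
where $X^{m,h}$ is the unique solution of the equation for $U^{n,m}[w]$ with $dM^n_t$ replaced by $dM^n_t+\Cm^n_th_t\,dt$.

\begin{proposition}\label{prop:ell}
For every compact $\K\subset\Pm(\T_\lambda)$,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\sup_{w:\,\emp(w)\in\K}\big|\mathcal L^n_m(w)-\mathcal L^n_\infty(w)\big|=0 .
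\]
\end{proposition}

\begin{proof}
Let $(m_1,m_2)$ be either $(m,\infty)$ or $(\infty,m)$. We turn a control for $m_1$ into a control for $m_2$ which produces nearly the same drift at nearly the same cost. Let $\gamma\in(0,1)$ be small and $n$ large, so that \eqref{eq:approx} holds and $\Cm^n_t$, $\Cm^{n,\gamma}_t$ and their inverses have norm at most $C$. In this proof $C$ does not depend on $\gamma$, $m$, $n$ or $w$.

\emph{Step 1: truncation.} Let $h$ attain the infimum in \eqref{eq:BD} for $m_1$ to within $\gamma$, and let $X=X^{m_1,h}$. Since $G$ is bounded, $\tn{h}_2\le C$. The process $f=(\Cm^{n,\gamma})^{-1}\Cm^nh$ satisfies $\tn{f}_2\le(1+C\gamma)\tn{h}_2$. Put $R_0=c_\gamma^3\gamma^{-2}$ and $R_{l+1}=R_l^3$. Given $l$, we write $f=f_1+f_2+f_3$, where at each site and time
\[
f_1^j=f^j\mathbf 1_{\{|f^j|\le R_l\}},\qquad f_2^j=f^j\mathbf 1_{\{R_l<|f^j|\le R_{l+1}\}},\qquad f_3^j=f^j\mathbf 1_{\{|f^j|>R_{l+1}\}} .
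\]
The middle ranges for different $l$ are disjoint. We can therefore choose $l\le\gamma^{-2}$ such that $\tn{f_2}_2\le C\gamma$. Let $u_i=\Cm^{n,\gamma}f_i$ and $u=u_1+u_2$. Then $\Cm^nh=u+u_3$, the process $u$ is bounded, and
\begin{equation}\label{eq:u}
|u_1^j|\le c_\gamma R_l,\qquad \tn{u_2}_2\le C\gamma,\qquad \tn{u_3}_1\le Cc_\gamma R_l^{-3},\qquad \tn{(\Cm^n)^{-1}u}_2\le\tn{h}_2+C\gamma .
\end{equation}

\emph{Step 2: the new control.} Put $\sigma^j_X=\sigma^{m_1}(S^jX)$. Let $Y$ solve \eqref{eq:model} with coefficient $\sigma^{m_2}$ and with the adapted input $w^j+\int_0^\cdot\sigma^j_X\cdot u^j\,ds$. Put
\[
\sigma^j_Y=\sigma^{m_2}(S^jY),\qquad \chi^j=\sigma^j_X-\sigma^j_Y,\qquad v^j=\frac{\chi^j\cdot u^j}{|\sigma^j_Y|^2}\,\sigma^j_Y .
\]
Then $\sigma^j_Y\cdot(u^j+v^j)=\sigma^j_X\cdot u^j$. Hence $Y=X^{m_2,\bar h}$ for the bounded control $\bar h=(\Cm^n)^{-1}(u+v)$.

\emph{Step 3: estimates.} Each of $X$ and $Y$ has the form $\Psi^n(w+z)$, where $z$ is the sum of a martingale as in Lemma~\ref{lem:holder} and the time integral of a process with $\tn{\cdot}_2\le C$. Thus $\E\sum_j[z^j]^2\le CN$. By Markov's inequality and Lemma~\ref{lem:compact}(i), the laws of $\emp(X)$ and $\emp(Y)$ belong to a tight family that does not depend on $\gamma$, $m$, $n$ or $w$.

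Lemma~\ref{lem:comp} applies with $e^j=\sigma^j_X\cdot u_3^j$ and $\zeta^j=(\sigma^{m_1}-\sigma)(S^jX)-(\sigma^{m_2}-\sigma)(S^jY)$. By tightness and Lemma~\ref{lem:compact}(iii), $\tn{\zeta}_1\le o_m$ for a sequence $o_m\to0$ that does not depend on $\gamma$, $n$ or $w$. So \eqref{eq:mean} and \eqref{eq:u} give
\begin{align*}
\E\Delta_n(X,Y)^2+\tn{\chi}_2^2&\le C\big(c_\gamma R_l^{-3}+o_m\big),\\
\tn{v}_2^2\le C\big(c_\gamma^2R_l^2\tn{\chi}_2^2+\tn{u_2}_2^2\big)&\le C\big(c_\gamma^3R_l^{-1}+c_\gamma^2R_l^2o_m+\gamma^2\big).
\end{align*}
Now $R_l\ge c_\gamma^3\gamma^{-2}$, and $R_l$ is bounded above in terms of $\gamma$ alone. Both right-hand sides are therefore at most $C\gamma^2$ once $m\ge m(\gamma)$. In particular $\tn{\bar h}_2\le\tn{h}_2+C\gamma$, and \eqref{eq:BD} gives
\[
\mathcal L^n_{m_2}(w)\le\mathcal L^n_{m_1}(w)+C\gamma+\E\big|G(\emp(X))-G(\emp(Y))\big| .
\]
As $\gamma\to0$, the last term tends to zero uniformly in the other parameters. This follows from tightness, Lemma~\ref{lem:compact}(ii) and the uniform continuity of $G$ on compact sets. Both orders of $(m_1,m_2)$ were allowed, so the proof is complete.
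\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Suppose first that (a), (c) or (d) holds. Then for every $\delta>0$,
\begin{equation}\label{eq:good}
\lim_{m\to\infty}\limsup_{n\to\infty}\frac1N\log\PP\big(\dd(\emp(U^n),\emp(U^{n,m}))>\delta\big)=-\infty .
\end{equation}
Under (a) this holds because $U^{n,m}=U^n$. Under (c) or (d) it follows from Proposition~\ref{prop:thin}, \eqref{eq:tight} and Lemma~\ref{lem:compact}(ii). By Lemma~\ref{lem:euler}, (F2), \eqref{eq:tight} and (F1), the LDP holds with the good rate function \eqref{eq:rate}.

Fix $a,\delta>0$ and consider the open set $O=\{\nu:\dd(\Theta_m(\nu),\Theta_{m'}(\nu))>4\delta\}$. By \eqref{eq:equiv} and \eqref{eq:good}, $\limsup_nN^{-1}\log\PP(\hat\nu^n\in O)<-a$ when $m$ and $m'$ are large. The lower bound in the LDP for $\hat\nu^n$ then shows that $\J>a$ on $O$. Thus $(\Theta_m)$ is uniformly Cauchy on the compact set $\{\J\le a\}$, and it converges there to a continuous map $\Theta$. If $\Theta(\nu)=\mu$, then \eqref{eq:rate} gives $I(\mu)\le\J(\nu)$. Conversely, if $I(\mu)<a$, then along a subsequence there are $\nu_m\in\{\J\le a\}$ with $\Theta_m(\nu_m)\to\mu$. Any limit point $\nu$ satisfies $\J(\nu)\le a$ and $\Theta(\nu)=\mu$. This proves \eqref{eq:rate2}.

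Now suppose that (b) holds. By independence, the conditional law of $U^{n,m}$ given $W^n=w$ is that of $U^{n,m}[w]$. This is clear for finite $m$, and it passes to $m=\infty$ by \eqref{eq:mean} with $n$ fixed. Hence
\[
\ell^n_m(G):=-\frac1N\log\E e^{-NG(\emp(U^{n,m}))}=-\frac1N\log\E e^{-N\mathcal L^n_m(W^n)} .
\]
Choose a compact $\K$ with $\PP(\emp(W^n)\notin\K)\le e^{-N(2\sup|G|+1)}$ for large $n$. This event contributes at most a fraction $e^{-N}$ of the last expectation. Proposition~\ref{prop:ell} therefore gives
\[
\lim_{m\to\infty}\limsup_{n\to\infty}|\ell^n_m(G)-\ell^n_\infty(G)|=0 .
\]
By (F3), $\ell^n_m(G)\to\inf(G+I_m)$ as $n\to\infty$. It follows that the limit
\[
\ell(G)=\lim_{n\to\infty}\ell^n_\infty(G)=\lim_{m\to\infty}\inf(G+I_m)
\]
exists. By \eqref{eq:tight} and (F3), the LDP holds with the good rate function $I'(\mu)=\sup_G\{\ell(G)-G(\mu)\}$.

It remains to compare $I'$ with the function $I$ in \eqref{eq:rate}. Let $O_\delta$ be the open ball of radius $\delta$ about $\mu$. Then $\ell(G)\le\sup_{O_\delta}G+\liminf_m\inf_{O_\delta}I_m$, and letting $\delta\to0$ gives $I'\le I$. The choice $G=a\min(1,\dd(\cdot,\mu)/\delta)$ gives $I'(\mu)\ge\min(a,\liminf_m\inf_{O_\delta}I_m)$. Since $a$ and $\delta$ are arbitrary, $I'=I$. \qed

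\subsection{Proofs of Theorem \ref{thm:fail} and Corollary \ref{cor}}

Suppose that $p_1$ is not thin. Put
\[
L_i=2^i,\qquad \mathfrak n_i=\NN_{p_1}(e^{-L_i}),\qquad \tau_i=\frac{L_i}{\sqrt{\mathfrak n_i}}+\frac2{L_i},\qquad c_0=2+\kappa_* .
\]
Since $L\mapsto\NN_{p_1}(e^{-L})$ is nondecreasing and the integral \eqref{eq:thin} converges, $\sum_i\tau_i<\infty$. Let $P_t=\exp(t\mathsf K)$, where $(\mathsf Ku)^j=\sum_{k\in V_n}\kappa^ku^{j+k}$ acts on $\R^{V_n}$. The matrix $P_t$ is symmetric and invariant under shifts. Its entries are nonnegative, and its diagonal entries are at least $1$. The next lemma selects the sites at which the noise will act.

\begin{lemma}\label{lem:net}
For each $i$ and all large $n$, there is a set $\mathcal G_i\subset V_n$ such that $|\mathcal G_i|\le9N/\mathfrak n_i$ and $\sum_{l\in\mathcal G_i}P_{\tau_i}(j,l)\ge e^{-2c_0L_i}$ for all $j\in V_n$.
\end{lemma}

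\begin{proof}
Let $r=e^{-c_0L_i}$ and $\phi(j,l)=\min(1,P_{\tau_i/2}(j,l)/r)$. Let $v\ge1$ be the common row sum of $\phi$. As $\tau_i/2\ge1/L_i$, Fatou's lemma and Lemma~\ref{lem:time} give $\liminf_nv\ge\NN_{p_{\tau_i/2}}(r)\ge\mathfrak n_i/2$. So $v\ge\mathfrak n_i/3$ for large $n$.

Start with $\mathcal G=\emptyset$. As long as some site $j$ satisfies $\sum_{l\in\mathcal G}P_{\tau_i}(j,l)<r^2$, add it to $\mathcal G$. Such a site is not already in $\mathcal G$, so the procedure stops. The final set has the second property in the statement, and by symmetry
\[
\sum_{l,l'\in\mathcal G,\ l\ne l'}P_{\tau_i}(l,l')\le2r^2|\mathcal G| .
\]
Let $u^j=\sum_{l\in\mathcal G}\phi(j,l)$, so that $\sum_ju^j=v|\mathcal G|$. We have $\sum_j\phi(j,l)^2\le v$ and $\sum_j\phi(j,l)\phi(j,l')\le r^{-2}P_{\tau_i}(l,l')$. Therefore $\sum_j(u^j)^2\le(v+2)|\mathcal G|\le3v|\mathcal G|$. The Cauchy--Schwarz inequality gives $v^2|\mathcal G|^2\le3Nv|\mathcal G|$, whence $|\mathcal G|\le9N/\mathfrak n_i$.
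\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Fix $i_0\ge1$ with $2\sum_{i\ge i_0}\tau_i\le\min(1,T/2)$, and let $C_3=4c_0+6$. Write $\log^-x=\max(0,-\log x)$. The set
\[
\mathcal A=\Big\{\mu:\int\log^-\norm{x^0}_T\,\mu(dx)\le2C_3L_{i_0}\Big\}
\]
is closed, and it does not contain the Dirac mass $\delta_0$ at the zero configuration. We claim that if $i_1$ is large, $n$ is large depending on $i_1$, and $\epsilon_n$ equals $\epsilon:=e^{-L_{i_1}}$, then
\begin{equation}\label{eq:claim}
\Pi^n(\mathcal A)\ge\tfrac14\exp(-6C_3^2N).
\end{equation}

\emph{Step 1: positivity.} Write $\varsigma(x)=x\,\mathfrak s(x)$, where $\mathfrak s(x)=1/\max(1,|x|)$. Let $\mathcal E^j$ be the stochastic exponential of $\int\mathfrak s(U^j)dB^j$. The ratios $U^j/\mathcal E^j$ solve a linear system of ordinary differential equations with nonnegative coefficients and source terms $\epsilon/\mathcal E^j$. Hence $U^j_t\ge\epsilon\int_0^t(\mathcal E^j_t/\mathcal E^j_s)\,ds>0$ for $t>0$. By Doob's inequality,
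\begin{equation}\label{eq:start}
\norm{\log^-U^j_{T/2}}_{L^2}\le L_{i_1}+C\le C_3L_{i_1}
\end{equation}
when $i_1$ is large.

\emph{Step 2: a change of measure.} Starting at time $T/2$, we run consecutive stages $i=i_1,i_1-1,\dots,i_0$. Stage $i$ lasts for time $2\tau_i$. If it starts at time $t$, we put
\[
h^j_s=\tau_i^{-1}\log^-U^j_t\qquad\text{for }j\in\mathcal G_i\text{ and }s\in(t,t+\tau_i].
\]
At all other sites and times $h=0$. On each of these finitely many intervals, $h$ is constant and is measurable at the left endpoint. So the stochastic exponential of $\sum_j\int h^jdB^j$ has mean one. It defines a probability measure $\Q$, equal to $\PP$ up to time $T/2$, under which $\tilde B=B-\int h\,ds$ is a Brownian motion.

\emph{Step 3: induction over the stages.} We show that if $\max_j\norm{\log^-U^j_t}_{L^2(\Q)}\le C_3L_i$ at the start of stage $i$, then the same bound holds with $L_{i-1}$ at its end. By \eqref{eq:start}, the hypothesis holds at the first stage. Let $t'=t+\tau_i$ and $t''=t+2\tau_i$.

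For $j\in\mathcal G_i$, It\^o's formula gives
\[
d\log U^j\ge\big(\mathfrak s(U^j)h^j-\tfrac12\big)ds+\mathfrak s(U^j)\,d\tilde B^j .
\]
Let $O^j$ be the oscillation of the martingale term on $[t,t']$. By Doob's inequality, $\norm{O^j}_{L^2(\Q)}\le4$. If $U^j\le1$ throughout $[t,t']$, then $\mathfrak s(U^j)=1$ and the control contributes exactly $\log^-U^j_t$. Otherwise we integrate from a time at which $U^j>1$, and use $h^j\ge0$. In both cases
\[
\log^-U^j_{t'}\le O^j+\tfrac12 .
\]

Now let $j\in V_n$ be arbitrary, and put $A_s=(P_{t''-s}U_s)^j$ for $s\in[t',t'']$. This process has nonnegative drift, and $d\langle A\rangle\le A^2ds$. Hence $\log U^j_{t''}\ge\log A_{t'}+Z-\frac12$, where $\norm{Z}_{L^2(\Q)}\le1$. Let $(\pi_l)_{l\in\mathcal G_i}$ be the probability vector proportional to $P_{\tau_i}(j,l)$. By Lemma~\ref{lem:net} and Jensen's inequality,
\[
\log A_{t'}\ge-2c_0L_i+\sum_{l\in\mathcal G_i}\pi_l\log U^l_{t'} .
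\]
Altogether $\norm{\log^-U^j_{t''}}_{L^2(\Q)}\le2c_0L_i+6\le C_3L_{i-1}$, which completes the induction.

\emph{Step 4: the cost.} The bound at the end of the last stage and Markov's inequality give $\Q(\emp(U^n)\in\mathcal A)\ge\frac12$. The relative entropy of $\Q$ is
\[
\mathcal H(\Q|\PP)=\frac12\,\E^{\Q}\sum_j\int_0^T|h^j_s|^2ds\le\sum_{i=i_0}^{i_1}\frac{9N}{\mathfrak n_i}\cdot\frac{C_3^2L_i^2}{2\tau_i}\le\frac92C_3^2N\sum_{i\ge i_0}\tau_i\le3C_3^2N .
\]
The entropy inequality $\Q(E)\log(1/\PP(E))\le\mathcal H(\Q|\PP)+\log2$ now gives \eqref{eq:claim}.

\emph{Step 5: the choice of $\epsilon_n$.} For each large $i_1$, choose a size $n(i_1)$ for which \eqref{eq:claim} holds, with $n(i_1+1)\ge n(i_1)+2$. Put $\epsilon_{n(i_1)}=e^{-L_{i_1}}$, and put $\epsilon_n=0$ for all other $n\ge0$. When $\epsilon_n=0$ the solution vanishes identically, and this happens for infinitely many $n$. If an LDP held, the lower bound on the open set $\{\mu\ne\delta_0\}$ would force the rate function to be infinite there. The upper bound on $\mathcal A$ would then contradict \eqref{eq:claim}.

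To put \eqref{eq:counter} in the form \eqref{eq:model}, take $W^n=0$, $M^n=B$, $\mathfrak b=0$, $\sigma_t(x)=\varsigma(x^0_t)$ and $\Lambda^k_t(x,y)=\kappa^ky_t+\vartheta^k$. Here $\vartheta^k=\epsilon_l-\epsilon_{l-1}$ if $k=(l,0,\dots,0)$ with $l\ge1$, and $\vartheta^k=0$ otherwise. Assumptions \ref{a:b}--\ref{a:sigma} are immediate, and Assumption~\ref{a:noise} follows from Theorem~\ref{thm:noise}. One may equally take $\vartheta=0$ and $W^{n,j}_t=\epsilon_nt$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (i) combines Theorem~\ref{thm:main}(c) and Theorem~\ref{thm:fail}.

For (ii), let $(\lambda')^k$ be proportional to $\exp(-\frac a2|k|^{d/2})$. The function $|k|^{d/2}$ is subadditive, so $(\lambda')^{j-k}\le(\lambda')^j\exp(\frac a2|k|^{d/2})$. Thus $\lambda'$ is admissible. For $L\ge1$ there are at most $CL^2$ sites with $\frac a4|k|^{d/2}\le L$, and the other sites contribute at most $C$ to $\NN_{\lambda'}(e^{-L})$. Hence $\lambda'$ is thin, and Theorem~\ref{thm:main}(d) applies.

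For (iii), it remains to show that $p_1$ is not thin in the cases not covered by (ii). If $\kappa^k=\exp(-|k|^\beta)$, then $p_1\ge\kappa$ gives $\NN_{p_1}(e^{-L})\ge cL^{d/\beta}$. So the integral \eqref{eq:thin} converges when $\beta<d/2$. For both kernels $p_1^k\ge c^{|k|_1}/|k|_1!$, and so $\NN_{p_1}(e^{-L})\ge c(L/\log L)^d$ for large $L$. The integral therefore converges when $d\ge3$.
\end{proof}

\section{Large Deviation Principle for an Input Together with an Independent Gaussian Martingale}\label{sec:noise}

This section shows that adding a martingale of the form \eqref{eq:gauss} requires nothing of $W^n$ beyond the LDP assumed in \cite{FM}. The first step of the proof is close to the conditional LDPs of Comets \cite{C} and Sepp\"al\"ainen \cite{S}. The second is the moving-average approximation of Donsker and Varadhan \cite{DV}.

\begin{theorem}\label{thm:noise}
Suppose that $\emp(W^n)$ satisfies an LDP on $\Pm(\T_\lambda)$ with a good rate function. Let $M^n$ be a Gaussian martingale with continuous spectral density, possibly degenerate, independent of $W^n$. Then Assumption~\ref{a:noise} holds in the filtration generated by $(W^n,B^n)$.
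\end{theorem}

\begin{proof}
Only the joint LDP needs proof. By Lemmas \ref{lem:holder} and \ref{lem:compact}(i), applied to each of the $q$ components, both $\emp(W^n,B^n)$ and $\emp(W^n,M^n)$ are exponentially tight.

\emph{Step 1: the pair $(W^n,B^n)$.} Let $G(\nu)=\min_{a\le l}\nu(f_a)$, where the $f_a$ are bounded continuous functions of the coordinates in some cube $V_r$. Such functions $G$ form a class as in (F3). It therefore suffices to show that $N^{-1}\log\E\exp\big(NG(\emp(W^n,B^n))\big)$ converges.

Fix $R\ge1$ and $w\in\T^{V_n}$. Let $\mathcal X$ be a grid of $\lfloor(2n+1)/(2R+2r+1)\rfloor^d$ points of the torus for which the cubes $x+V_{R+r}$ are disjoint. Put
\[
f^R_a=\sum_{j\in V_R}f_a\circ S^j,\qquad \Xi_a=\sum_{x\in\mathcal X}f^R_a(S^xw,S^xB^n).
\]
The terms of $\Xi_a$ are independent, and $\Xi_a$ differs from $N\emp(w,B^n)(f_a)$ by at most $CN(1/R+R/n)$. For a probability vector $\vartheta$, write $\Xi_\vartheta=\sum_a\vartheta_a\Xi_a$ and $f^R_\vartheta=\sum_a\vartheta_af^R_a$.

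Let $\vartheta^*$ minimise $\log\E e^{\Xi_\vartheta}$, and let $\Q$ have density proportional to $e^{\Xi_{\vartheta^*}}$. Minimality gives $\E^{\Q}(\Xi_a-\Xi_{\vartheta^*})\ge0$ for every $a$. The cubes remain independent under $\Q$, so these differences have variance at most $C_RN$. By Jensen's inequality,
\[
0\ge\log\E e^{\min_a\Xi_a}-\log\E e^{\Xi_{\vartheta^*}}\ge\E^{\Q}\min_a(\Xi_a-\Xi_{\vartheta^*})\ge-C'_R\sqrt N .
\]
Next, $\log\E e^{\Xi_\vartheta}=\sum_{x\in\mathcal X}\mathfrak p_\vartheta(S^xw)$, where $\mathfrak p_\vartheta(w)=\log\E e^{f^R_\vartheta(w,B)}$ and $B$ is a family of independent Brownian motions. Translating $\mathcal X$ changes this quantity by at most $CN(1/R+R/n)$. Averaging over all translates, we find that uniformly in $w$,
\[
\Big|\frac1N\log\E e^{NG(\emp(w,B^n))}-G_R(\emp(w))\Big|\le\frac CR+o(1)\quad\text{as }n\to\infty,
\]
where $G_R(\mu)=|V_R|^{-1}\min_\vartheta\mu(\mathfrak p_\vartheta)$. The functions $\mathfrak p_\vartheta$ are bounded, continuous in $w$ and uniformly Lipschitz in $\vartheta$. So $G_R$ is bounded and continuous, and $N^{-1}\log\E e^{NG_R(\emp(W^n))}$ converges by (F3). The upper and lower limits of the original sequence thus differ by at most $2C/R$. We conclude by letting $R\to\infty$.

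\emph{Step 2: the pair $(W^n,M^n)$.} The process $M^{n,\gamma}=\int_0^\cdot\Cm^{n,\gamma}_sdB^n_s$ is the image of $B^n$ under a bounded linear operator on $\T_\lambda^q$ which commutes with the shifts and does not depend on $n$. By contraction, $\emp(W^n,M^{n,\gamma})$ satisfies an LDP. Coupling the two empirical measures through the same shift gives
\[
\dd\big(\emp(W^n,M^n),\emp(W^n,M^{n,\gamma})\big)^3\le\frac CN\sum_{j\in V_n}\norm{M^{n,j}-M^{n,\gamma,j}}_T^2 .
\]
By \eqref{eq:approx} and Lemma~\ref{lem:holder}, for large $n$ the right-hand side exceeds $\delta^3$ with probability at most $\exp(N(C-c\delta^3/\gamma^2))$. Letting $\gamma\to0$, the theorem follows from (F2) and (F1).
\end{proof}

\section{An Application: A Fitzhugh--Nagumo Network with Noisy Chemical Synapses}\label{sec:app}

We return to the example of \cite[Section 5]{FM} and let the synaptic conductances fluctuate, in the manner of \cite{BFFT}. Let $M^n$ be a Gaussian martingale with continuous spectral density and $q=2$. For $j\in V_n$, with $v^j_0=w^j_0=0$, consider
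\begin{align*}
dv^j_t&=\Big(v^j_t-\tfrac13(v^j_t)^3-w^j_t+\sum_{k\in V_n}J^k_t(v^j,v^{j+k})f_1(v^j_t)f_2(v^{j+k}_t)\Big)dt\\
&\qquad+\sigma_0\,dM^{n,j,1}_t+\sum_{k\in\Z^d}\mathfrak g^kf_1(v^j_t)f_2(v^{j+k}_t)\,dM^{n,j,2}_t,\\
dw^j_t&=(v^j_t+\mathfrak a-\mathfrak c\,w^j_t)\,dt .
\end{align*}
The functions $f_1,f_2$ are bounded and Lipschitz, and they may vanish. The weights follow the Hebbian rule
\[
\frac d{dt}J^k_t(x,y)=J^{corr}\big(\bar J^k-J^k_t(x,y)\big)\mathfrak v(x_t)\mathfrak v(y_t)-J^{dec}J^k_t(x,y),\qquad J^k_0\in[0,\bar J^k].
\]
Here $\mathfrak v$ is nonnegative, bounded and Lipschitz, $J^{corr},J^{dec}\ge0$, and $\sum_k(\bar J^k+|\mathfrak g^k|)<\infty$.

Eliminating $w^j$ gives \eqref{eq:model} with $W^n=0$ and
\[
\mathfrak b_t(x)=x_t-\tfrac13x_t^3-\int_0^te^{-\mathfrak c(t-s)}(x_s+\mathfrak a)\,ds,\qquad \sigma_t(x)=\Big(\sigma_0,\ \sum_k\mathfrak g^kf_1(x^0_t)f_2(x^k_t)\Big).
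\]
The cubic term is decreasing, so Assumption~\ref{a:b} holds. The weight $J^k_t$ stays in $[0,\bar J^k]$, and by Gronwall's inequality its Lipschitz constant is at most $C\bar J^k$. Assumptions \ref{a:L} and \ref{a:sigma} therefore hold with $\kappa^k=C(\bar J^k+\bar J^{-k}+|\mathfrak g^k|+|\mathfrak g^{-k}|)$. Assumption~\ref{a:noise} holds by Theorem~\ref{thm:noise}.

Consequently $\emp(v)$ satisfies an LDP with a good rate function in each of two situations. The first is that $\sigma_0\ne0$ and $M^n$ is nondegenerate, in any dimension, by Theorem~\ref{thm:main}(b). The second is that $d\le2$ and $\bar J^k+|\mathfrak g^k|\le C\exp(-a|k|^{d/2})$ for some $a>0$, with any $\sigma_0$ and a possibly degenerate $M^n$, by Corollary~\ref{cor}(ii). This includes a two-dimensional sheet of neurons with exponentially decaying connections and purely synaptic noise.

\end{document}
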